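# Winner Determination in Discount Auctions is NP-Hard: A Direct Proof from Satisfiability

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a discount auction, each supplier quotes a cost for every item and a discount that depends on the number of items bought. Kameshwaran, Benyoucef, and Xie showed that finding the cheapest purchase is $\mathcal{NP}$-hard. We prove their theorem directly from satisfiability, with clauses as items and literals as suppliers. The reduction uses only the costs 2 and 4, and all suppliers halve their prices at the same order size, which depends on the instance. Cook's theorem is the only result assumed. The earlier proofs pass through set covering or three-dimensional matching, and here that stage is replaced by one counting step. The simplification concerns the complete argument: if the hardness of three-dimensional matching is taken for granted, the proof based on it remains slightly shorter.

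**Key-words:** procurement, discount auctions, winner determination, satisfiability, computational complexity

## 1 Introduction

A company that buys many different items has to decide how to divide its order among the available suppliers. With fixed prices, it simply takes the lowest quote for each item. Suppliers, however, often reward large orders, and then the price of one item depends on where the others are bought. The *discount auctions* of Kameshwaran, Benyoucef, and Xie [8, 9] model this situation. A bid lists the item costs, together with a percentage discount for each order size. Choosing the cheapest purchase from such bids is the *winner determination problem* (WDP).

The WDP was shown to be $\mathcal{NP}$-hard by a reduction from weighted set covering [9, Theorem 1]. Goossens, Maas, Spieksma, and van de Klundert [7] studied the more general *total quantity discount* problem. Their reduction from three-dimensional matching, in its version with a common discount rate, carries over to discount auctions and is the simplest earlier argument we know. Related hardness results are available for *Internet shopping* with discounts on the amount spent [3, 4] and for *matchings with lower quotas* [2].

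In this work, we remove the intermediate problem. The literals of a Boolean formula bid for its clauses, and the budget is so tight that every winner must reach a discount threshold. Padding the formula with tautologies lets either literal of a variable reach the threshold, but never both. The winners therefore describe a truth assignment.

Both underlying ideas have precedents. A budget that forces every winner to reach its threshold is used in [7]. Two opposite literals that share too few points to both fill a quota appear in the hardness proof for *$r$-gather clustering* by Aggarwal et al. [1], and a similar competition between literals appears in [4, Proposition 9]. Our contribution is to combine these ideas in a reduction that accepts any formula in conjunctive normal form and needs only one kind of item and one kind of supplier. The accounts of [1] and [7] are from memory, and no proof below depends on them.

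Section 2 fixes the notation. Section 3 proves the theorem and two short complements. Section 4 compares the proof with the earlier ones, and Section 5 concludes.

## 2 Discount Auctions

### 2.1 Problem Definition

We keep the model and notation of [9]. There are $M$ indivisible items, indexed by $m$, and $N$ suppliers, indexed by $j$. The bid of supplier $j$ gives a cost $Q_j^m \ge 0$ for each item, and discounts

$$0 \le \theta_j^1 \le \theta_j^2 \le \dots \le \theta_j^M \le 1 .$$

The discount $\theta_j^i$ applies to the whole order when exactly $i$ items are bought from $j$. Numbers are rational and written in binary. The model also lets a supplier mark an item as unavailable by quoting an infinite cost, but our instances do not use this option.

### 2.2 Winner Determination Problem

An *allocation* assigns every item to one supplier that offers it. A supplier is a *winner* if at least one item is assigned to it. If item $m$ is one of $i$ items assigned to $j$, its *effective cost* is

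$$p_j^{im} = (1-\theta_j^i)\,Q_j^m .$$

The cost of an allocation is the sum of the effective costs of the $M$ items. The WDP asks for an allocation of least cost.

## 3 Complexity of the Winner Determination Problem

**Theorem 1** *The WDP is $\mathcal{NP}$-hard. Its decision version is $\mathcal{NP}$-complete, even if every cost is 2 or 4 and all suppliers share one discount function, which is $0$ below a threshold $T$ and $1/2$ from $T$ on. The threshold is part of the input.*

**Proof:** We reduce satisfiability to the decision version.

**Definition 1 ([DAuc])**
INSTANCE: $M$ items, $N$ discount bids, and a goal $K \ge 0$.
QUESTION: Is there an allocation of cost at most $K$?

**Definition 2 ([SAT])**
INSTANCE: A Boolean formula in conjunctive normal form, with at least one variable.
QUESTION: Is there a truth assignment under which every clause contains a true literal?

[SAT] is $\mathcal{NP}$-complete [5]. [DAuc] is in $\mathcal{NP}$, since an allocation can be checked and priced in polynomial time.

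Take a formula with $c$ clauses and put $T = c+1$. For each variable $x$, append $T$ copies of the clause $x \vee \bar x$. This does not change the satisfying assignments. Now set up the following auction:

- The items are the $M$ clauses of the padded formula, with copies counted separately. The suppliers are the literals.
- The bids are
$$Q_j^m=\begin{cases}2 & \text{if clause } m \text{ contains literal } j,\\ 4 & \text{otherwise,}\end{cases}\qquad \theta_j^i=\begin{cases}0 & \text{if } i<T,\\ 1/2 & \text{if } i\ge T.\end{cases}$$
- The goal is $K = M$.

The construction takes polynomial time. Every effective cost is at least 1, and it equals 1 exactly when a cost of 2 is halved. Hence an allocation meets the goal if and only if

> $(*)$ every clause is bought from a literal it contains, and every winner supplies at least $T$ clauses.

We show that the formula is satisfiable if and only if some allocation has property $(*)$.

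($\Leftarrow$) Suppose $(*)$ holds. At most $c+T<2T$ clauses contain $x$ or $\bar x$, so these two literals cannot both win. Some truth assignment therefore makes all winners true. It satisfies the formula, because every clause contains its supplier.

($\Rightarrow$) Given a satisfying assignment, buy each clause from one of its true literals. Each winner is then the only true literal in the $T$ copies appended for its variable, so it supplies all of them. Thus $(*)$ holds. ∎

All numbers in these instances are small, so the hardness is strong. The reduction in [9] also preserves the optimal value, and so transfers the approximation hardness of set covering. That consequence is not lost here: a change of constants gives a much larger gap. Inapproximability results for other discount models appear in [4, 7].

**Proposition 1** *Fix an integer $d\ge1$. Unless $\mathcal{P}=\mathcal{NP}$, no polynomial time algorithm approximates the WDP within the factor $2^{M^d}$. This holds for bids with two finite positive costs and a common one-step discount, where the costs, the rate, and the threshold depend on the instance.*

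**Proof:** Let $\rho=2^{M^d}$ and $L=\rho M+1$. In the construction above, replace the costs $2$ and $4$ by $L$ and $L^2$, and the discount $1/2$ by $1-1/L$. These numbers have polynomially many digits. An allocation with property $(*)$ costs $M$. Any other allocation has an item of effective cost at least $L>\rho M$. A $\rho$-approximate allocation therefore costs at most $\rho M$ exactly when the formula is satisfiable. ∎

The bids in Theorem 1 have two cost values and two discount values. The following cases, which are covered by [9, Proposition 1], show that neither number can be lowered to one unless $\mathcal{P}=\mathcal{NP}$.

**Proposition 2** *The WDP can be solved in polynomial time if*

1. *all costs $Q_j^m$ equal one finite value $Q$, or*
2. *no discount $\theta_j^i$ depends on $i$.*

**Proof:** (1) Every effective cost is at least $(1-\max_j\theta_j^M)\,Q$. Buying everything from a supplier with the largest $\theta_j^M$ attains this bound for all items.

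(2) The effective costs do not depend on the order sizes, so each item can be bought where its effective cost is least. ∎

## 4 Direct Reduction vs Earlier Reductions

The three arguments are summarized in Table 1.

Table 1: Ingredients of the three proofs

| | Set covering [9] | Matching, after [7] | Section 3 |
|---|---|---|---|
| Result needed beyond Cook's theorem | hardness of set covering | hardness of three-dimensional matching | none |
| Costs | set weights and $\infty$ | two finite values | two finite values |
| Discount function | $M$ distinct levels | one step | one step |

### 4.1 Set Covering

In [9], a set $R$ of weight $w_R$ becomes a supplier that quotes $w_R$ on $R$ and $\infty$ elsewhere. The discounts $(i-1)/i$ are chosen to cancel the order size, so that each winner is paid its weight. One then verifies this cancellation and converts between covers and partitions while keeping track of the cost. The hardness of set covering [10] is a separate, though easy, reduction.

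Section 3 has a single reduction, with no weights, no infinite costs, and no cancellation. Once $(*)$ is noted, neither direction mentions a cost.

### 4.2 Three-Dimensional Matching

In our notation, the matching argument is as follows. The elements are the items and the triples are the suppliers. A triple quotes 2 for its own elements and 4 for the others, and halves its prices from three items on. The goal $M$ is met exactly when each winner supplies its own triple and nothing else, that is, when the winners form a perfect matching.

This last step is a few sentences shorter than ours, and its threshold is a constant. However, it relies on the $\mathcal{NP}$-completeness of three-dimensional matching. The standard proof of that result first passes to 3-SAT and then builds three families of gadgets, for truth setting, satisfaction testing, and garbage collection [6, Section 3.1.2]. Much of this work is needed because a triple must be taken whole.

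A discount threshold only bounds an order from below, and Section 3 makes use of this freedom. A true literal may supply any subset of the original clauses that contain it, so no leftover elements have to be collected. Consistency of the assignment follows from $c+T<2T$. The appended tautologies thus take the place of all three families of gadgets.

## 5 Conclusions and Future Work

We proved that winner determination in discount auctions is $\mathcal{NP}$-hard, assuming only Cook's theorem. The proof has one construction and one counting step, and it works with two finite costs and a common one-step discount. One natural question is not settled by it.

- *Moderate Discounts:* Proposition 1 uses discounts close to 100%. If no discount exceeds a constant $\theta<1$, then taking the lowest quote for each item is within the factor $1/(1-\theta)$ of the optimum. Our argument does not determine the best factor achievable in polynomial time for a given $\theta$.

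## References

[1] G. Aggarwal, T. Feder, K. Kenthapadi, S. Khuller, R. Panigrahy, D. Thomas, and A. Zhu. Achieving anonymity via clustering. In *Proceedings of the 25th ACM Symposium on Principles of Database Systems*, pages 153–162, 2006.

[2] A. Arulselvan, Á. Cseh, M. Groß, D. F. Manlove, and J. Matuschke. Matchings with lower quotas: Algorithms and complexity. arXiv:1412.0325.

[3] J. Blazewicz, P. Bouvry, M. Y. Kovalyov, and J. Musial. Internet shopping with price sensitive discounts. *4OR*, 12:35–48, 2014.

[4] L. Bulteau, D. Hermelin, A. Labarre, and S. Vialette. The clever shopper problem. In *Proceedings of the 13th International Computer Science Symposium in Russia*, 2018. arXiv:1802.07944.

[5] S. A. Cook. The complexity of theorem-proving procedures. In *Proceedings of the Third ACM Symposium on Theory of Computing*, pages 151–158, 1971.

[6] M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.

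[7] D. R. Goossens, A. J. T. Maas, F. C. R. Spieksma, and J. J. van de Klundert. Exact algorithms for procurement problems under a total quantity discount structure. *European Journal of Operational Research*, 178:603–626, 2007.

[8] S. Kameshwaran, L. Benyoucef, and X. Xie. Winner determination in discount auctions. In *Internet and Network Economics (WINE 2005)*, Lecture Notes in Computer Science 3828, pages 868–877. Springer, 2005.

[9] S. Kameshwaran, L. Benyoucef, and X. Xie. Discount auctions for procuring heterogeneous items. Research report, INRIA, December 2006. HAL inria-00122327v1.

[10] R. M. Karp. Reducibility among combinatorial problems. In R. E. Miller and J. W. Thatcher, editors, *Complexity of Computer Computations*, pages 85–103. Plenum Press, 1972.
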